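# Representation Power of Input Convex Neural Networks: A Proximal Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input convex neural networks are useful in control because their output can be minimized by convex optimization. Chen, Shi and Zhang proved that these networks approximate every Lipschitz convex function on a compact domain. Their proof quotes a density theorem for convex piecewise linear functions, and later proofs quote the existence of supporting hyperplanes. In this paper we give a short proof that quotes neither. We touch the graph from below with finitely many paraboloids and use the tangent planes of the paraboloids. Convexity places these planes under the graph, and completing a square bounds the error. In particular, the proof needs no separation theorem, no bound on subgradients, and no special treatment of boundary points or domains with empty interior. The same planes also give the known depth $O(\epsilon^{-d/2})$.

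## I. Introduction

A learned model that is used for control has to be accurate, and it has to be easy to optimize. Input convex neural networks (ICNN) [1] meet the second requirement by restricting the signs of their weights. Chen, Shi and Zhang [2, Theorem 1] showed that this restriction costs no accuracy on convex targets: ReLU networks with nonnegative weights approximate all Lipschitz convex functions on compact domains.

A chain of ReLUs computes a maximum of affine functions by a one-line identity. The substance of the theorem therefore lies in finding finitely many affine functions whose maximum is close to the target $f$. The usual method picks points and asks for a supporting plane of $f$ at each of them. Since $f$ need not be differentiable, the existence of these planes rests on a separation theorem. Their slopes must then be controlled. For instance, if $f=0$ on $[0,1]$, every line $p(x-1)$ with $p\ge0$ supports $f$ at $1$, and for large $p$ it is a poor approximation nearby.

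In this paper we remove both steps by letting a minimization choose the point of contact. We raise a concave paraboloid until it meets the graph of $f$. The paraboloid is smooth, so its tangent plane there is given by a formula. This plane lies below $f$ and is accurate on a ball whose center and radius are fixed in advance. Covering the domain by such balls proves the theorem. The complete proof is in Appendix A. It uses only the definition of convexity, compactness and the Cauchy–Schwarz inequality.

### A. Related Work

The proof in [2] takes the density of maxima of affine functions from the literature. It then realizes such a maximum by a ReLU chain, similar to that of Hanin [3], and duplicates the inputs to make the weights nonnegative. We keep the chain and the duplication, and we reprove them. Our simplification concerns the approximation step.

That step has been proved several times. Huang et al. [4] use subgradients at finitely many points of a cube. Warin [5] and Gammer [6, Lemma 3.9] use supporting planes of functions that are finite on the whole space, and Park and Kim [7] use tangent planes of smooth functions. General compact convex domains are treated by Calafiore, Gaubert and Possieri [8, Theorem 2]. They invoke the existence of subgradients at interior points, a bound on these subgradients and Ascoli's theorem, and they add a reduction for domains with empty interior. They also use the Moreau envelope, but only to pass from Lipschitz to continuous functions.

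The shortest earlier route that we know in full generality is the textbook one; a related covering argument appears in [9]. One checks that the epigraph is closed and convex, and strictly separates each point $(x,f(x)-\epsilon)$ from it. One then shows that the hyperplane is not vertical, rewrites it as an affine function, and takes a finite subcover of the sets on which these functions are accurate. The separation theorem is itself proved by a minimization, a variation along a segment and a closing inequality. Our proof performs those three operations once, directly on $f$, and they already give the error bound on a prescribed ball. Thus the whole approximation step costs about as much as the separation theorem alone. This is the sense in which the proof is simpler.

The ingredients are classical. The point of contact is Moreau's proximal point, and part (a) of Lemma 1 below is its standard optimality condition [10]. Moving to a nearby point to obtain a subgradient is the idea of Brøndsted and Rockafellar [11]. Projecting a net onto a convex body is due to Dudley [12] and to Bronshtein and Ivanov [13], and Balázs, György and Szepesvári [14] obtain the corresponding rate for functions using subgradients. Our contribution is to give the paraboloids and the net the same scale, so that one completed square replaces the remaining convex analysis.

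## II. Input convex neural networks with expanded inputs

We use the architecture of [2, Section II and Appendix B]. Let $\sigma(t)=\max\{t,0\}$, applied coordinatewise, and expand the input $x\in\mathbb R^d$ to $\hat x=(x,-x)$. An ICNN with $n$ layers computes

$$
z_0=0,\qquad z_k=\sigma(W_kz_{k-1}+D_k\hat x+b_k)\quad(1\le k<n),\qquad \hat f(x)=W_nz_{n-1}+D_n\hat x+b_n. \tag{1}
$$

The weights $W_k$ and the passthrough weights $D_k$ are entrywise nonnegative, and the biases $b_k$ are arbitrary. The output is convex in $x$, because $\sigma$ is convex and nondecreasing.

Every affine function of $x$ is available as a passthrough term, since

$$
a^Tx+b=\sigma(a)^Tx+\sigma(-a)^T(-x)+b. \tag{2}
$$

Throughout, $|\cdot|$ is the Euclidean norm. The domain $X\subset\mathbb R^d$ is nonempty and compact. It is convex, being the domain of a convex function, and it may have empty interior. If $f$ is given on all of $\mathbb R^d$ and accuracy is wanted on an arbitrary compact set, one takes for $X$ a ball containing that set.

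## III. Representation power and efficiency via proximal points

This section states the representation theorem and the lemma behind it. We then consider the size of the network.

### A. Approximation of convex functions

**Definition 1.** A function $\hat f$ *approximates $f:X\to\mathbb R$ within $\epsilon$* if $\sup_{x\in X}|f(x)-\hat f(x)|\le\epsilon$.

**Theorem 1** (Representation power [2]). *Let $f:X\to\mathbb R$ be convex and Lipschitz, and let $\epsilon>0$. Then some network of the form (1), with nonnegative weights and ReLU activations, approximates $f$ within $\epsilon$.*

**Lemma 1.** *Let $f:X\to\mathbb R$ be convex and $1$-Lipschitz. Given $u\in\mathbb R^d$ and $\lambda>0$, let $y$ minimize $f(y)+|y-u|^2/(2\lambda)$ over $X$, and put*

$$
\ell_{u,\lambda}(x)=f(y)+\frac{(u-y)^T(x-y)}{\lambda}. \tag{3}
$$

*Then for every $x\in X$:*

*(a) $\ell_{u,\lambda}(x)\le f(x)$;*

*(b) $\ell_{u,\lambda}(x)\ge f(x)-\lambda$ if $|x-u|\le\lambda$.*

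*Sketch of proof for Theorem 1.* Scale $f$ to be $1$-Lipschitz, and cover $X$ by finitely many balls of radius $\epsilon$. For each ball, Lemma 1 with $\lambda=\epsilon$ gives a plane that lies below $f$ on $X$ and is within $\epsilon$ of $f$ on that ball. The maximum of these planes approximates $f$, and a chain with one ReLU per layer computes it. Appendix A proves the lemma and the theorem in full.

### B. Size of the network

The centers of the balls depend only on $X$, the Lipschitz constant and $\epsilon$, and $O(\epsilon^{-d})$ of them suffice. Wider paraboloids give the smaller order of depth known from [3], [14]. The quantitative form of the theorem therefore also follows from Lemma 1.

**Proposition 1.** *Suppose that $X$ lies in a ball of radius $R>0$ and that $f$ is convex and $L$-Lipschitz, with $L>0$. Then the network in Theorem 1 can be chosen with one unit per layer and at most $\big(1+2\sqrt{LR/\epsilon}\big)^d$ layers.*

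The proof is in Appendix B. For completeness, we also treat the comparison in [2, Theorem 2] between ICNN and maxima of affine functions.

**Theorem 2** (Efficiency [2]).

1. *If $d\ge K$, there is an ICNN on $\mathbb R^d$ with $K$ ReLUs that is not a maximum of fewer than $2^K$ affine functions.*
2. *Every maximum of $K$ affine functions is an ICNN with $K-1$ ReLUs.*

Part 1 makes explicit that the lower bound is a worst-case statement in high dimension. It cannot hold for every network, since all the units may coincide. In fixed dimension, one hidden layer produces only $O(K^d)$ pieces [6, Section 2.3]. The proof is in Appendix C.

## IV. Summary and Discussion

We proved the representation theorem for ICNN from one explicit family of planes. Convexity of $f$ is used once, to place the planes below the graph. The Lipschitz bound is used once, to estimate the error. Nonsmooth points, boundary points and lower-dimensional domains are all covered by the same calculation. The calculation also applies to every continuous convex function on $X$, as noted at the end of Appendix A.

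## Appendix

### Appendix A. Proof of Theorem 1

*Proof of Lemma 1.* The minimizer $y$ exists because $f$ is continuous and $X$ is compact. Write $\ell=\ell_{u,\lambda}$ and $v=x-y$.

(a) For $0<t\le1$ the point $y+tv$ lies in $X$. Minimality of $y$, followed by convexity of $f$, gives

$$
0\le f(y+tv)-f(y)-\frac{t\,(u-y)^Tv}{\lambda}+\frac{t^2|v|^2}{2\lambda}
\le t\big(f(x)-\ell(x)\big)+\frac{t^2|v|^2}{2\lambda}.
$$

Divide by $t$ and let $t\to0$.

(b) Since $u-y=v-(x-u)$ and $|x-u|\le\lambda$,

$$
f(x)-\ell(x)=f(x)-f(y)+\frac{(x-u)^Tv-|v|^2}{\lambda}
\le 2|v|-\frac{|v|^2}{\lambda}
=\lambda-\frac{(|v|-\lambda)^2}{\lambda}\le\lambda. \tag{4}
$$

∎

*Proof of Theorem 1.* Let $L>0$ be a Lipschitz constant of $f$. We may assume $L=1$: otherwise approximate $f/L$ within $\epsilon/L$ and multiply the last layer by $L$.

Cover $X$ by balls of radius $\epsilon$ with centers $u_1,\dots,u_n$, and let $\ell_k=\ell_{u_k,\epsilon}$. By Lemma 1,

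$$
f-\epsilon\le\max_{1\le k\le n}\ell_k\le f\quad\text{on }X.
$$

Define

$$
z_0=0,\qquad z_k=\sigma(z_{k-1}+\ell_k-\ell_{k+1})\quad(1\le k<n),\qquad \hat f=z_{n-1}+\ell_n. \tag{5}
$$

By (2), this is a network of the form (1) with nonnegative weights. Since $z_k+\ell_{k+1}=\max\{z_{k-1}+\ell_k,\ \ell_{k+1}\}$, induction gives $\hat f=\max_k\ell_k$. ∎

*Remark.* Suppose that $f$ is only continuous and convex, and let $\eta>0$. Uniform continuity and boundedness give an $L>0$ with $f(x)-f(y)\le\eta+L|x-y|$ on $X$. Using this bound in (4), the same proof gives error at most $\epsilon+\eta$. Hence Theorem 1 holds for all continuous convex functions on $X$.

### Appendix B. Proof of Proposition 1

*Proof.* As before, assume $L=1$. Let $X$ lie in the closed ball $B(c,R)$, and put $h=2\sqrt{R\epsilon}$. Take a maximal set $U\subset B(c,2R)$ whose points are more than $h$ apart. The balls of radius $h/2$ about these points are disjoint and lie in $B(c,2R+h/2)$. Comparing volumes gives

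$$
\#U\le(1+4R/h)^d=\big(1+2\sqrt{R/\epsilon}\big)^d.
$$

By (5), the function $\hat f=\max_{u\in U}\ell_{u,R}$ is an ICNN with $\#U$ layers of one unit each. By Lemma 1(a), $\hat f\le f$ on $X$.

For the lower bound, fix $x\in X$ and $\eta>0$. Let $m=\ell_{x,\eta}$, with contact point $y$ and slope $p=(x-y)/\eta$. Lemma 1 gives $m\le f$ on $X$ and $m(x)\ge f(x)-\eta$. The inequality $m(x)\le f(x)$ implies

$$
\eta|p|^2\le f(x)-f(y)\le\eta|p|,
$$

so $|p|\le1$. Thus $x+Rp\in B(c,2R)$, and by maximality some $u\in U$ satisfies $|u-Rp-x|\le h$.

Let $w$ be the contact point of $\ell_{u,R}$, and put $r=|x-w|$. Using $f(w)\ge m(w)=m(x)-p^T(x-w)$ in (3), we obtain

$$
\hat f(x)\ge\ell_{u,R}(x)\ge m(x)+\frac{(u-Rp-w)^T(x-w)}{R}
\ge m(x)+\frac{r^2-hr}{R}
\ge f(x)-\eta-\frac{h^2}{4R}.
$$

Here $h^2/(4R)=\epsilon$, and $\hat f$ does not depend on $\eta$. Letting $\eta\to0$ gives $\hat f(x)\ge f(x)-\epsilon$. ∎

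### Appendix C. Proof of Theorem 2

*Proof.* Part 2 is the construction (5), which applies to arbitrary affine functions.

For part 1, let $F(x)=\sum_{i=1}^K\sigma(x_i)$, and suppose that $F$ is the maximum of a finite family of affine functions. For each $s\in\{-1,1\}^K\times\{0\}^{d-K}$, some member $\ell$ of the family satisfies $\ell(s)=F(s)$. The function $F-\ell$ is nonnegative, vanishes at $s$ and is affine near $s$. Therefore

$$
\nabla\ell=\nabla F(s)=\sigma(s).
$$

These $2^K$ vectors are distinct, so the family has at least $2^K$ members. ∎
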